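# The Limits of Optimizer Stability: Rigidity of the NGN Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The NGN step-size converges for every value of its hyperparameter on smooth strongly convex losses with minimum zero. Islamov et al. (2025) built coordinate-wise and RMSprop-preconditioned versions of it and asked about a version for Muon. We ask which modifications of the update direction can keep this guarantee. In dimension at least three, we prove that a continuous descent rule using the current loss and gradient can converge on all such losses only if its direction is one fixed linear function of the gradient. This holds for every choice of step-size, with or without heavy-ball momentum. Without momentum, and among odd rules of gradient type, we obtain a complete classification: the convergent rules are exactly the NGN steps in a fixed inner product, with a possibly variable hyperparameter. We also find the exact thresholds of NGN-D and of momentum-free NGN-MDv1 and NGN-MDv2, including their RMSprop memory. Each converges on all $L$-smooth losses of this class if and only if its largest possible step-size is at most $2/L$.

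## 1 Introduction

Gradient descent needs a step-size below $2/L$, where the smoothness constant $L$ is rarely known. Polyak-type methods avoid this requirement by using the value of the loss (Polyak, 1969; Loizou et al., 2021). The NGN step-size of Orvieto and Xiao (2024) is a prominent example: on convex problems, no choice of its hyperparameter $c$ makes it diverge.

Optimizers for large models, however, seldom move along the gradient. Islamov et al. (2025) therefore derive NGN for a general preconditioning matrix and propose three diagonal methods: NGN-D, NGN-MDv1 and NGN-MDv2. They analyze NGN-D for $cL\le 1/2$ and evaluate the other two experimentally. They also point out that a global gradient norm is inconvenient when parameters are sharded across devices, and they suggest combining NGN with Muon.

All of these proposals raise one question: *how much freedom does the update direction have if the method must converge regardless of $L$?* We show that it has almost none, even without noise and with the optimal value known exactly.

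Our contributions are the following.

1. We prove that every convergent rule has the form $\gamma(f,\nabla f)\,H\nabla f$ with a constant matrix $H$ (Theorem 1). This leads to a characterization of the preconditioned NGN step (Corollary 2).
2. We deduce that no step-size rule rescues steepest descent in a strictly convex non-Euclidean norm, and that no rule in which each shard sees only the loss and its own gradient always converges (Corollary 3).
3. We determine the exact convergence thresholds of the three diagonal methods without momentum. With momentum, we show that they can fail as soon as heavy ball fails on quadratics (Theorem 4).

## 2 Related Works

**Polyak-type Step-sizes.** Schaipp et al. (2026) quantify the step-size stability of NGN and related methods, but do not cover momentum or preconditioning. Orabona and D'Orazio (2025) show that Polyak steps can cycle when the optimal value is underestimated. Our cycles occur when it is exact.

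**Non-Euclidean Directions.** Crawshaw et al. (2025) combine Polyak-type step-sizes with Muon. It is known that non-Euclidean steps can increase the distance to the solution (Gruntkowska and Richtárik, 2025). Sign descent, Muon and related methods can fail on non-smooth convex functions (Karimireddy et al., 2019; Parshakova et al., 2026; Richtárik and Qian, 2026), and constant-step Muon can fail on quadratics (Gonon et al., 2026). In adaptive filtering, entrywise non-linearities can be destabilized by the input data (Sethares, 1992). These results concern particular families of updates. Theorem 1 treats all continuous descent rules at once, on deterministic smooth strongly convex losses. We know of no earlier classification of this kind.

**Cycles and Euclidean Geometry.** Following Goujaud et al. (2023), we turn periodic orbits into counterexamples by convex interpolation. The passage from a condition on planes to linearity follows classical characterizations of Euclidean space, such as that of Kakutani (1939).

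**Table 1.** Convergence without momentum on all $L$-smooth strongly convex losses with minimum zero. Here $\varepsilon$ is the RMSprop stabilization constant.

| Method | Previously known | This work |
|---|---|---|
| NGN, fixed preconditioner | every $c$ | the only odd rules of gradient type that always converge ($d\ge3$, variable $c$ allowed) |
| NGN-D | $cL\le 1/2$ suffices | if and only if $cL\le 2$ |
| NGN-MDv1, NGN-MDv2 | no guarantee | if and only if $cL\le 2\varepsilon$ |
| Any rule with non-linear direction | special cases | fails for some $L$ ($d\ge3$) |

## 3 Algorithm Design

### 3.1 Which Directions Could NGN Use?

Write $t=f(x)$ and $g=\nabla f(x)$. For a symmetric positive definite $\Sigma$, the preconditioned NGN step of Islamov et al. (2025) subtracts from $x$ the vector

$$P(t,g)=\frac{c}{1+\frac{c}{2t}\|g\|^2_{\Sigma^{-1}}}\,\Sigma^{-1}g. \tag{1}$$

We allow both the step-size and the direction to be replaced. A **rule** is a continuous map $P:(0,\infty)\times\mathbb R^d\to\mathbb R^d$ such that $\langle g,P(t,g)\rangle>0$ for $g\ne0$. Continuity then forces $P(t,0)=0$. We add momentum $\beta\in[0,1)$ as in NGN-M:

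$$x^{k+1}=x^k-(1-\beta)P\big(f(x^k),\nabla f(x^k)\big)+\beta(x^k-x^{k-1}). \tag{2}$$

A rule is **odd** if $P(t,-g)=-P(t,g)$. It is of **gradient type** if, for some $t$ and some $\Psi\in C^1(\mathbb R^d)$, the vector $P(t,g)$ is a positive multiple of $\nabla\Psi(g)$ for all $g\neq 0$.

Capped Polyak steps and coordinate-wise or layer-wise NGN have both properties. So does the smoothed Muon direction $G(G^\top G+\varepsilon I)^{-1/2}$. Another example comes from regularizing the NGN model with a strictly convex norm $N$, whose dual is $N_*$:

$$P(t,g)=\frac{c}{1+\frac{c}{2t}N_*(g)^2}\,\nabla\big(\tfrac12N_*^2\big)(g). \tag{3}$$

### 3.2 Diagonal Step-sizes with Memory

Let $t_k=f(x^k)$ and $g_k=\nabla f(x^k)$. For $\varepsilon>0$ and $\beta_2\in[0,1)$, the bias-corrected RMSprop preconditioner is

$$D_k=\operatorname{diag}\big(\varepsilon+\sqrt{\hat v^k}\big),\qquad \hat v^k=\frac{1-\beta_2}{1-\beta_2^{k+1}}\sum_{i=0}^k\beta_2^{k-i}\,g_i\odot g_i .$$

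The methods of Islamov et al. (2025) start from $x^{-1}=x^0$ and run (2) with the step $P$ replaced by

$$\text{NGN-MDv1: }\ p_k=\frac{c\,D_k^{-1}g_k}{1+\frac{c}{2t_k}\|g_k\|^2_{D_k^{-1}}},\qquad\quad \text{NGN-MDv2: }\ p_{k,j}=\frac{c\,g_{k,j}}{(D_k)_{jj}+\frac{c}{2t_k}g_{k,j}^2}.$$

NGN-D is the second formula with $D_k=I$ and $\beta=0$. Every coordinate step-size is at most $\alpha$, where $\alpha=c/\varepsilon$ for NGN-MD and $\alpha=c$ for NGN-D.

## 4 Theoretical Analysis

### 4.1 Problem Formulation and Notation

Let $\mathcal F_L$ be the set of $L$-smooth strongly convex functions on $\mathbb R^d$ with minimum value $0$, and let $\mathcal F=\bigcup_L\mathcal F_L$. These are finite-sum problems with a single term and no interpolation error, so our counterexamples also apply to the stochastic setting. We write $\operatorname{cone}(u,v)$ for the set of non-negative combinations of $u$ and $v$.

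**Definition.** A rule is **$\beta$-robust** if (2) gives $\inf_{k\ge0}f(x^k)=0$ for every $f\in\mathcal F$ and all $x^{-1},x^0$. The iteration stops if it reaches the minimizer.

The steps (1) and (3) are unchanged when $(f,c)$ is replaced by $(sf,c/s)$. For them, convergence for all $L$ is therefore the same as convergence for all $c$.

### 4.2 Main Results

**Theorem 1.** *Let $d\ge3$ and $\beta\in[0,1)$, and let $P$ be a $\beta$-robust rule. Then there are a constant matrix $H$ and a positive function $\gamma$ such that*

$$P(t,g)=\gamma(t,g)\,Hg\qquad\text{for all } t>0,\ g\ne0 .$$

*If $P$ is odd, then $\langle g,P(t,g)\rangle\le 2t\,\frac{1+\beta}{1-\beta}$. If $P$ is of gradient type, then $H$ is symmetric positive definite.*

**Corollary 2.** *Let $d\ge3$. An odd rule of gradient type is $0$-robust if and only if, for $g\neq0$, it has the form (1) with a constant symmetric $\Sigma\succ0$ and some $c=c(t,g)\in(0,\infty]$. In that case $x^k$ converges to the minimizer.*

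**Corollary 3.** *Let $d\ge3$ and $\beta\in[0,1)$.*

*(a) If the direction of a $\beta$-robust rule is that of steepest descent in a strictly convex norm, then this norm comes from an inner product.*

*(b) Split the coordinates into two non-empty blocks. No rule of the form $P(t,g)=\big(P_1(t,g^{(1)}),P_2(t,g^{(2)})\big)$ is $\beta$-robust.*

We make three comments. $(i)$ Theorem 1 allows arbitrarily cautious step-sizes, so shortening the steps does not repair a non-linear direction. $(ii)$ The matrix $H$ cannot even depend on the loss value. $(iii)$ The assumption $d\ge3$ is necessary, as Section 5 shows.

For $\beta_2>0$, the NGN-MD methods have memory and fall outside Theorem 1. The same mechanism still determines their thresholds.

**Theorem 4.** *Consider NGN-D, NGN-MDv1 or NGN-MDv2, with any $\varepsilon>0$ and $\beta_2\in[0,1)$, initialized as in Section 3.2.*

*(a) If $\beta=0$ and $\alpha L\le2$, then $f(x^k)\to0$ for every $f\in\mathcal F_L$ and every $x^0$.*

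*(b) If $\beta\in[0,1)$ and $\alpha L>2\frac{1+\beta}{1-\beta}$, there are $f\in\mathcal F_L$ on $\mathbb R^2$ and a non-empty open set of starting points from which the iterates approach a cycle of length two, with $f(x^k)\ge1$ for all $k$.*

*(c) If $cL>2$, there are $f\in\mathcal F_L$ on $\mathbb R^2$, $x^0\ne0$ and $\rho>1$ such that NGN-D gives $x^{2k}=\rho^kx^0$.*

Adding a quadratic in further coordinates, initialized at zero, gives failures in every dimension $d\geq2$. The bound in (b) is the stability limit on quadratics of (2) with $P=\alpha g$. In the worst case, then, the NGN factor does not enlarge the stable range of these methods.

**Key Ingredients of the Proof.** Suppose that all gradients along a periodic orbit lie in an open half-space. We can then place the minimizer far away and give it the value zero without changing anything the method observes. A robust rule must therefore have the following property: if its steps sum to zero along a cycle compatible with convexity, then the corresponding gradients have zero in their convex hull.

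We apply this property to three kinds of cycles. Cycles of length two show that a short step determines the direction of its gradient. Thin triangles show that this correspondence maps planes to planes, so it is linear by the fundamental theorem of projective geometry. Finally, one arbitrary step followed by many short return steps extends linearity to all gradients. Full proofs are in Appendices A–C.

## 5 Examples on Toy Problems

**Exact Sign and Muon Directions.** These directions are discontinuous, but NGN fails with them already on quadratics. The example confines the iterates to a line, as in Karimireddy et al. (2019). For the spectral norm, (3) becomes $\gamma\|G\|_{\rm nuc}UV^\top$, where $G=USV^\top$ is the gradient and $\gamma=c/(1+c\|G\|_{\rm nuc}^2/(2t))$.

Let $cL>2$ and $0<\mu<L\frac{cL-2}{cL+2}$. On $2\times2$ matrices, put

$$f(X)=\tfrac L2y^2+\tfrac\mu4\|X-yI\|_F^2,\qquad y=\tfrac12\operatorname{tr}X .$$

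This quadratic is at most $\frac L2\|X\|_{\rm op}^2$, so it is $L$-smooth in the spectral norm. Start at $X=\operatorname{diag}(y+s,y-s)$ with $Ly^2=cL-2$ and $\mu s^2=cL+2$. Then $G=\frac12\operatorname{diag}(Ly+\mu s,Ly-\mu s)$ and $L|y|>\mu|s|$, so the step is $\gamma LyI$. Moreover,

$$\frac1{\gamma L}=\frac1{cL}+\frac{Ly^2}{Ly^2+\mu s^2}=\frac12 .$$

Hence $(y,s)\mapsto(-y,s)$ forever. For $cL=10$, any condition number $L/\mu>3/2$ suffices. Restricting to diagonal matrices gives the same example for sign descent.

**The Plane Is an Exception.** On $\mathbb R^2$, let $w=(g_1^3,g_2^3)$ and $P(t,g)=tw/(1+\|g\|_4^4)$. This rule is odd and of gradient type, and its direction is not linear. We show that it is $0$-robust, using a planar duality that goes back to Karlovitz (1972).

Place the minimizer at $0$, and let $x\ne0$. At $s^*=\langle g,x\rangle/\|g\|_4^4$, the point $x-s^*w$ is a multiple of $(-g_2,g_1)$. The strictly convex function $s\mapsto\|x-sw\|_4^4$ therefore has zero derivative at $s^*$. Since $t\le\langle g,x\rangle$, the rule uses a value $s\in(0,s^*)$. So $\|x\|_4$ strictly decreases, and Lemma A.4 gives convergence.

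## 6 Conclusion and Future Work

Among methods that use only the current loss and gradient, the unconditional convergence of NGN requires a fixed linear preconditioner once $d\ge3$. Its coordinate-wise and RMSprop versions have the threshold of gradient descent.

These are worst-case statements, and they do not contradict the robustness observed in practice. In particular, the losses in Theorem 4(b) are very ill-conditioned, and their gradients along the orbit are small compared with $\varepsilon$. Bounds in terms of the condition number would be a useful next step. For $\beta>0$, Theorem 1 gives only necessary conditions and allows non-zero initial momentum. We also leave open whether a rule that is not of gradient type can be robust with a non-symmetric $H$.

---

# Appendix

## A Technical Lemmas and Definitions

**Lemma A.1** (Taylor et al., 2017, for finite families; Azagra et al., 2018, in general). *Suppose that a family of triples $(x_i,t_i,g_i)$ satisfies*

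$$\Delta_{ij}:=t_j-t_i-\langle g_i,x_j-x_i\rangle\ \ge\ \tfrac1{2L}\|g_i-g_j\|^2\quad\text{for all } i,j .$$

*Then some convex $L$-smooth function has value $t_i$ and gradient $g_i$ at every $x_i$.*

A **convex cycle** is a periodic sequence $(x_k,t_k,g_k)$ with $t_k>0$ such that

$$x_{k+1}=x_k-(1-\beta)P(t_k,g_k)+\beta(x_k-x_{k-1})$$

and $\Delta_{ij}>0$ whenever the $i$-th and $j$-th triples differ.

**Lemma A.2** (Cycle Test). *For a convex cycle of a $\beta$-robust rule, no point $z$ satisfies $t_k+\langle g_k,z-x_k\rangle<0$ for all $k$. In particular, $0\in\operatorname{conv}\{g_k\}$.*

*Proof.* Suppose that $z$ exists, and add the triple $(z,0,0)$. All $\Delta_{ij}$ between different triples are positive. They remain so after we subtract the values and gradients of $\frac\mu2\|x\|^2$ for a small $\mu>0$. Since the family is finite, Lemma A.1 applies with a large $L$. Adding the quadratic back gives $f\in\mathcal F$ on which (2) cycles at positive loss, a contradiction.

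If $0\notin\operatorname{conv}\{g_k\}$, there is a vector $n$ with $\langle g_k,n\rangle>0$ for all $k$. Then $z=-Rn$ is such a point for large $R$. ∎

**Lemma A.3** (Moving the Minimum). *Let $F>0$ be strongly convex and $L'$-smooth, and let $L>L'$. Suppose that $\langle\nabla F,n\rangle>0$ on a compact set $K$ for some vector $n$. Then some $f\in\mathcal F_L$ has the same values and gradients as $F$ on $K$.*

*Proof.* Let $z=-Rn$. For large $R$ and all $x\in K$,

$$F(x)>\tfrac1{2L'}\|\nabla F(x)\|^2,\qquad -F(x)-\langle\nabla F(x),z-x\rangle>\tfrac1{2L'}\|\nabla F(x)\|^2 .$$

The first inequality holds because $\min F>0$. By compactness, both persist for $F_\mu=F-\frac\mu2\|\cdot-z\|^2$ when $\mu\in(0,L-L')$ is small, and $F_\mu$ is then convex and $L'$-smooth. Apply Lemma A.1 to the data of $F_\mu$ on $K$ together with $(z,0,0)$, and add the quadratic back. ∎

**Lemma A.4.** *Let $T$ be continuous away from $0$, with $T(0)=0$ and $N(Tx)<N(x)$ for all $x\ne0$, where $N$ is a norm. Then $T^kx\to0$ for every $x$.*

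*Proof.* Otherwise $N(T^kx)$ decreases to a positive limit, and any accumulation point $\bar x$ satisfies $N(T\bar x)=N(\bar x)>0$. ∎

## B Rigidity of Robust Rules

In B.1–B.6 we prove Theorem 1. Let $P$ be $\beta$-robust and put $\theta=\frac{1-\beta}{1+\beta}$. Fix an interval $I=[t_-,t_+]$ with $0<t_-<t_+$.

### B.1 A Short Step Determines the Gradient Direction

For $r>0$, let

$$\varrho(r)=\min\{\langle g,P(t,g)\rangle/r:\ t\in I,\ \|g\|=r\}>0 .$$

If $t\in I$ and $\|p\|<\varrho(r)$, the field $P(t,\cdot)-p$ points strictly outward on the sphere of radius $r$. By Brouwer's theorem, $P(t,g)=p$ for some $g$ with $\|g\|<r$.

Let $U=\{p:0<\|p\|<\varrho(1)\}$. Call $g$ a *preimage* of $(t,p)\in I\times U$ if $\|g\|\le1$ and $P(t,g)=p$. Preimages exist and are non-zero. For compact $K\subset U$, compactness gives $m_K>0$ such that $\langle g,p\rangle\ge m_K$ whenever $g$ is a preimage of $(t,p)$ with $p\in K\cup(-K)$.

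Let $g$ and $g'$ be preimages of $(t,p)$ and $(t',-p)$, where $|t-t'|<\theta m_{\{p\}}$. The triples $(\theta p/2,t,g)$ and $(-\theta p/2,t',g')$ form a convex cycle. By Lemma A.2, $g'$ is a negative multiple of $g$.

Taking $t'=t$ shows that all preimages of $(t,p)$ have the same direction. Varying $t$ shows that this direction is locally constant, and hence constant, on $I$. Denote it by $Q(p)=g/\|g\|$. The map $Q$ is odd and satisfies $\langle Q(p),p\rangle>0$. It is continuous, because preimages are bounded and their limits are preimages.

### B.2 Thin Triangles

**Lemma B.1.** *For each compact $K\subset U$ there is $\delta_K>0$ with the following property. If $p,p+h\in K$, $0<\|h\|<\delta_K$, $\langle Q(p),h\rangle>0$ and $\langle Q(p+h),h\rangle>0$, then*

$$Q(p+h)\in\operatorname{cone}(Q(p),Q(h)).$$

*Proof.* Put $m=m_K$, $p'=p+h$ and $\tau=\frac{1-\beta}{1+\beta+\beta^2}$. Choose $0<\zeta<\min\{\tau m/2,\ t_+-t_-\}$, and then $r\in(0,1)$ with $2\tau r\varrho(1)<\zeta$. Let $\delta_K=\min\{\varrho(r),\varrho(1),m/2\}$.

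Set $(t_1,t_2,t_3)=(t_-+\zeta,\ t_-,\ t_-+\beta\zeta)$. Let $g_1,g_2,g_3$ be preimages of $(t_1,p)$, $(t_2,h)$ and $(t_3,-p')$, with $\|g_2\|<r$. Choose points such that

$$x_1-x_2=\tau(p-\beta h),\qquad x_2-x_3=\tau(\beta p'+h),\qquad x_3-x_1=-\tau(\beta p+p').$$

Substitution shows that they satisfy (2) with period three. Furthermore,

$$\begin{aligned}
\Delta_{12}&=-\zeta+\tau\langle g_1,p-\beta h\rangle\ge-\zeta+\tau m/2>0,\\
\Delta_{21}&=\zeta-\tau\langle g_2,p-\beta h\rangle\ge\zeta-2\tau r\varrho(1)>0,\\
\Delta_{13}&=-(1-\beta)\zeta+\tau\langle g_1,(1+\beta)p+h\rangle\ge-\zeta+\tau m>0,\\
\Delta_{31}&=(1-\beta)\zeta+\tau\langle-g_3,(1+\beta)p'-\beta h\rangle\ge\tau m/2>0,\\
\Delta_{23}&=\beta\big(\zeta+\tau\langle g_2,p'\rangle\big)+\tau\langle g_2,h\rangle>0,\\
\Delta_{32}&=\beta\big(\tau\langle-g_3,p'\rangle-\zeta\big)+\tau\langle-g_3,h\rangle>0 .
\end{aligned}$$

Lemma A.2 gives $a_1Q(p)+a_2Q(h)=a_3Q(p')$ with $a_i\ge0$ not all zero. Taking the inner product with $h$ shows that $a_3>0$. ∎

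### B.3 The Map $Q$ Is Constant on Rays

Fix a unit vector $u$, and let $q(s)=Q(su)/\langle Q(su),u\rangle$ for $0<s<\varrho(1)$. Take $s_1<s_2$ in this range. For small $\delta$, Lemma B.1 places $q(s+\delta)$ on the segment $[q(s),q(\delta)]$ whenever $s,s+\delta\in[s_1,s_2]$. By induction,

$$q(s_1+n\delta)\in[q(s_1),q(\delta)],\qquad n=\lfloor(s_2-s_1)/\delta\rfloor .$$

Suppose that $q(s_1)\ne q(s_2)$. Let $\chi$ be a linear functional of $q$ with $\chi(s_1)<\chi(s_2)$. Since $s_1+n\delta\to s_2$ as $\delta\to0$, the inclusion gives

$$\liminf_{\delta\to0}\chi(\delta)\ge\chi(s_2).$$

So some $s_0<s_1$ has $\chi(s_0)>\chi(s_1)$. The same argument for $-\chi$ on $[s_0,s_1]$ gives $\limsup_{\delta\to0}\chi(\delta)\le\chi(s_1)$, a contradiction.

Thus $Q$ is constant on rays, and we extend it in this way to $\mathbb R^d\setminus\{0\}$.

### B.4 The Map $Q$ Is Linear up to Normalization

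**Lemma B.2.** *If $p,w\ne0$ and $\langle Q(p),w\rangle\ge0$, then $Q(p+w)\in\operatorname{cone}(Q(p),Q(w))$.*

*Proof.* First let $\langle Q(p),w\rangle>0$. The segment $K=[p,p+w]$ avoids $0$, and after scaling it lies in $U$. Every unit vector $e$ in $\mathcal C=\operatorname{cone}(Q(p),Q(w))$ satisfies

$$\langle e,w\rangle\ge\min\{\langle Q(p),w\rangle,\langle Q(w),w\rangle\}>0 .$$

Let $p_i=p+iw/n$ with $n$ large. If $Q(p_i)\in\mathcal C$, this bound and uniform continuity give $\langle Q(p_{i+1}),w\rangle>0$. Lemma B.1 then gives $Q(p_{i+1})\in\mathcal C$, and the claim follows by induction.

If $\langle Q(p),w\rangle=0$, then $Q(p)$ and $Q(w)$ are linearly independent, because $\langle Q(w),w\rangle>0$. We can therefore apply the first case to $w+\delta p$ and let $\delta\downarrow0$. ∎

*Planes are mapped to planes.* Every plane through $0$ has a basis $p,w$ with $\langle Q(p),w\rangle=0$. By Lemma B.2 and oddness, $Q$ maps it into the unit circle of $\operatorname{span}\{Q(p),Q(w)\}$. The image is connected and symmetric about $0$, so it is the whole circle.

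*Surjectivity.* A unit vector $g$ equals $Q(P(t,sg))$ for $t\in I$ and small $s>0$.

*Injectivity on rays.* Suppose that $Q(p)=Q(p')=e$ with $p,p'$ linearly independent. Scale them so that $u=p-p'$ is orthogonal to $e$. Let $\pi$ be the orthogonal projection onto $e^\perp$. For non-zero $w\in e^\perp$ we have $\pi Q(w)\ne0$, so

$$\psi(w)=\pi Q(w)/\|\pi Q(w)\|$$

is continuous, odd and constant on rays. By compactness, there is $R>0$ such that $\pi Q(p+w)\ne0$ for all $w\in e^\perp$ with $\|w\|\ge R$.

Since $d\ge3$, we can choose $w_0$ of norm $R$ orthogonal to both $e$ and $u$. Put $w_n=w_0+nu$ for $n\in\mathbb Z$, so that $p+w_n=p'+w_{n+1}$. By Lemma B.2, $\pi Q(p+w_n)$ is a positive multiple of both $\psi(w_n)$ and $\psi(w_{n+1})$. Hence $\psi(w_n)$ does not depend on $n$. Letting $n\to\pm\infty$ gives $\psi(u)=\psi(-u)$, which contradicts oddness.

We now use the fundamental theorem of projective geometry (Artin, 1957, Chapter II): for $d\ge3$, a bijection of $\mathbb{RP}^{d-1}$ that maps lines onto lines is induced by an invertible real matrix $A$. By continuity, we can choose its sign so that $Q(p)=Ap/\|Ap\|$.

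Let $H=A^{-1}$. For $t\in I$ and uniformly small $g\ne0$, we have shown that $P(t,g)$ is a positive multiple of $Hg$. In particular, $\langle g,Hg\rangle>0$. This property determines $H$ up to a positive factor, so the same $H$ works for all intervals $I$.

### B.5 Extension to All Gradients

Fix $t>0$ and $g\ne0$. Let $p=P(t,g)$, $e=Ap/\langle Ap,p\rangle$ and $I=[t,t+2]$. We construct a cycle that takes the step $p$ once and returns along the same line.

For $\xi\in[-1,0]$ and $\sigma\in[0,\sigma_0]$, consider the triple

$$\big(\xi p,\ \ t+\sigma(\xi^2-\xi),\ \ \sigma(2\xi-1)e\big). \tag{4}$$

If $\sigma_0\in(0,1]$ is small, B.4 shows that the rule assigns to it a step $-\ell_\sigma(\xi)p$. Here $\ell$ is jointly continuous, $\ell_0=0$, and $0<\ell_\sigma\le1-\beta$ for $\sigma>0$. Extend $\ell_\sigma$ continuously to $\mathbb R$ by constants.

For an incoming velocity $\nu\in[0,1-\beta]$, set $\xi_0=0$ and, for $k\ge1$,

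$$\nu_1=\beta\nu-(1-\beta)<0,\qquad \xi_k=\xi_{k-1}+\nu_k,\qquad \nu_{k+1}=\beta\nu_k+(1-\beta)\ell_\sigma(\xi_k).$$

Then $-(1-\beta)\beta^{k-1}\le\nu_k\le1-\beta$, and hence $\xi_k\ge-1$.

For $\sigma=0$ we have $\xi_k<0$ for all $k\ge1$. For $\sigma=\sigma_0$, the function $\ell_\sigma$ has a positive lower bound, so there is $n$ with $\xi_n>0$ for all $\nu$. Consider the continuous map

$$(\sigma,\nu)\mapsto\big(\xi_n,\ \nu-\max\{\nu_n,0\}\big)\quad\text{on }[0,\sigma_0]\times[0,1-\beta].$$

Its $i$-th component is non-positive where the $i$-th variable is minimal, and non-negative where it is maximal. By the Poincaré–Miranda theorem, it has a zero.

At this zero, $\sigma>0$. Once a velocity $\nu_k$ is non-negative, all later ones are therefore positive. Since $\xi_1<0=\xi_n$, it follows that $\xi_k\in[-1,0)$ for $0<k<n$ and that $\nu_n=\nu>0$. We obtain an $n$-periodic orbit of (2), with the triple $(0,t,g)$ at $k=0$ and the triples (4) at the other times.

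This is a convex cycle. For $i\ne0$, the inequality $\Delta_{ij}>0$ between different triples is the strict convexity of $\xi\mapsto t+\sigma(\xi^2-\xi)$. For $i=0$, it follows from $t_j>t>t+\xi_j\langle g,p\rangle$.

All gradients other than $g$ are negative multiples of $Ap$. By Lemma A.2, $g$ is a positive multiple of $Ap$. Hence $P(t,g)=\gamma(t,g)Hg$ with $\gamma(t,g)>0$.

### B.6 Step Length and Symmetry

Let $P$ be odd and $p=P(t,g)$. The triples $(\pm\theta p/2,\,t,\,\pm g)$ form a convex cycle. Lemma A.2 with $z=0$ gives $\theta\langle g,p\rangle\le2t$.

Let $P$ be of gradient type, so that $\nabla\Psi(g)$ is a positive multiple of $Hg$. Suppose that $H_{ij}\ne H_{ji}$, and put $J=e_je_i^\top-e_ie_j^\top$. The flow $\dot g=JHg$ conserves $\Psi$ and preserves the plane spanned by the coordinate vectors $e_i,e_j$. On this plane, $JH$ has positive determinant and non-zero trace. All orbits in the plane therefore tend to $0$ in one direction of time, so $\Psi$ is constant there. This contradicts $\langle g,\nabla\Psi(g)\rangle>0$, and Theorem 1 is proved. ∎

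### B.7 Proofs of the Corollaries

*Proof of Corollary 2.* A step $\gamma\Sigma^{-1}g$ has the form (1) with $c\in(0,\infty]$ exactly when $0<\gamma\|g\|^2_{\Sigma^{-1}}\le2t$. Necessity thus follows from Theorem 1.

Sufficiency is Polyak's argument. Place the minimizer at $0$. For $x\ne0$, strict convexity gives $\langle g,x\rangle>t$, and so

$$\|x-\gamma\Sigma^{-1}g\|_\Sigma^2=\|x\|_\Sigma^2-\gamma\big(2\langle g,x\rangle-\gamma\|g\|_{\Sigma^{-1}}^2\big)<\|x\|_\Sigma^2 .$$

Lemma A.4 applies. ∎

*Proof of Corollary 3.* (a) The function $\Psi=\frac12N_*^2$ is $C^1$, so $H$ is symmetric. The gradient of $\Psi$ is normal to the connected ellipsoid $\langle g,Hg\rangle=1$. Thus $N_*$ is constant on this ellipsoid, and both $N_*$ and $N$ come from inner products.

(b) Taking $g$ supported on one block shows that $H$ is block diagonal. Then $\gamma$ depends only on $(t,g^{(1)})$ when $g^{(1)}\ne0$, and only on $(t,g^{(2)})$ when $g^{(2)}\ne0$. Hence it depends only on $t$. The rule is then odd and $\langle g,P(t,g)\rangle$ is unbounded in $g$, contrary to Theorem 1. ∎

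## C Thresholds of NGN-D and NGN-MD

### C.1 Convergence below the Threshold

We prove Theorem 4(a). Each method subtracts $\gamma_{k,j}g_{k,j}$ from coordinate $j$, with $0<\gamma_{k,j}\le\alpha\le2/L$. By smoothness,

$$f(x^{k+1})\le f(x^k)-\sum_j\gamma_{k,j}\big(1-\tfrac L2\gamma_{k,j}\big)g_{k,j}^2 .$$

Suppose that $f(x^k)$ decreases to a positive limit. Then $t_k$, $\|g_k\|$ and the diagonal entries of $D_k$ stay in compact subsets of $(0,\infty)$. For a coordinate $j$ maximizing $|g_{k,j}|$, the formulas of Section 3.2 keep $\gamma_{k,j}$ in a compact subset of $(0,\alpha)$. The loss then drops by a fixed amount at every step, which is impossible. ∎

### C.2 Opposite Steps without Opposite Gradients

On an orbit of period two, the stationary second moments are

$$\hat v^k=\frac{g_k\odot g_k+\beta_2\,g_{k-1}\odot g_{k-1}}{1+\beta_2}. \tag{5}$$

**Lemma C.1.** *Let $d=2$ and $t_0\ne t_1$, and let the entries of $g_0$ have distinct non-zero absolute values. Suppose that one of the three methods, with second moments (5), gives $p_0+p_1=0$. Then $g_0$ and $g_1$ are linearly independent.*

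*Proof.* The steps have the coordinate signs of the gradients, so dependence means $g_1=-\sigma g_0$ with $\sigma>0$. For $u=|g_{0,j}|$, we then have $(D_k)_{jj}=\varepsilon+A_ku$, where

$$A_0^2=\frac{1+\beta_2\sigma^2}{1+\beta_2},\qquad A_1^2=\frac{\sigma^2+\beta_2}{1+\beta_2}.$$

For NGN-MDv1, write $p_k=\gamma_kD_k^{-1}g_k$. Then $\gamma_0(\varepsilon+A_1u)=\sigma\gamma_1(\varepsilon+A_0u)$ for two values of $u$. This gives $\gamma_0=\sigma\gamma_1$ and $A_0=A_1$. Hence $\sigma=1$ and $\gamma_0=\gamma_1$, which forces $t_0=t_1$.

For NGN-MDv2, the polynomial

$$\varepsilon(\sigma-1)+(\sigma A_0-A_1)\,u+\frac{c\sigma}2\Big(\frac1{t_0}-\frac\sigma{t_1}\Big)u^2$$

has two distinct positive roots. Unless it vanishes identically, its first two coefficients must have strictly opposite signs. They do not, because $\sigma^2A_0^2-A_1^2=\beta_2(\sigma^4-1)/(1+\beta_2)$. So the polynomial vanishes, and again $\sigma=1$ and $t_0=t_1$.

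For NGN-D, use the same polynomial with $\varepsilon=1$ and $A_0=A_1=0$. ∎

### C.3 Non-convergence above the Threshold

We prove Theorem 4(b). For NGN-D, take $\beta=\beta_2=0$ and ignore the second moments.

**Step 1: a cycle of heavy ball.** Let $\lambda=\frac{2(1+\beta)}{(1-\beta)\alpha}<L$. Choose $\kappa\in(0,\lambda/4]$ so small that $\lambda+3\kappa<L$ and the polynomial

$$z^2-\big(1+\beta-(1-\beta)\alpha\kappa\big)z+\beta$$

has real roots $0\le\rho'<\rho<1$ with $\rho>\beta_2$. Let $a=(3/5,4/5)$, and let $b$ be a unit vector orthogonal to $a$. Define

$$\Phi(ya+sb)=\tfrac{\lambda-\kappa}2y^2+\kappa\,\omega(y)+\tfrac\kappa2s^2,\qquad \omega'(y)=\max\{-1,\min\{1,4y-1\}\},\quad\omega(\tfrac14)=0 .$$

The function $\Phi$ is non-negative, strongly convex and $(\lambda+3\kappa)$-smooth, and $\Phi(-a)-\Phi(a)=\kappa/2$. On the half-planes $\pm y>1/2$,

$$\nabla\Phi(X)=\pm\lambda a+M(X\mp a),\qquad M=(\lambda-\kappa)aa^\top+\kappa bb^\top .$$

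Run (2) on $\Phi$ with $P=\alpha g$, from $\bar X^{-1}=\bar X^0=a+b$. The iterates are

$$\bar X^k=(-1)^k(1+e_k)a+s_kb,$$

where $e_k$ and $s_k$ both solve $u_{k+1}-\rho u_k=\rho'(u_k-\rho u_{k-1})$, with $(e_{-1},e_0)=(-2,0)$ and $(s_{-1},s_0)=(1,1)$. Indeed, this recursion gives $e_k\ge0$ for $k\ge0$, so the gradient formula applies at every step. It also gives $s_k\ge\rho^k$ and $e_k,s_k=O(\rho^k)$. Finally, $s_k\le1$, because

$$s_{k+1}-s_k=\beta(s_k-s_{k-1})-(1-\beta)\alpha\kappa s_k .$$

For a suitable $C_0$, the ball of radius $1/4$ around $\bar X^k$ therefore lies in $(-1)^kB$, where

$$B=\{ya+sb:\ 3/4\le y\le C_0,\ |s|\le5/4\}.$$

On $\pm B$, both entries of $\pm\nabla\Phi$ are at least $\frac{9\lambda}{20}-\frac{5\kappa}4>\frac\lambda8$.

**Step 2: a cycle of the adaptive method.** For small $\eta>0$, run the adaptive method on

$$F(x)=1+\eta^2\Phi(x/\eta).$$

In the variables $X=x/\eta$ and $V=\hat v/\eta^2$, its step is $\alpha\nabla\Phi(X)+\eta R(\eta,X,V)$. As long as the iterates remain in $B\cup(-B)$, the vector $V$ stays in a fixed compact box in $(0,\infty)^2$. The function $R$ is real-analytic near this set and $\eta=0$. Below, $C$ denotes constants independent of $\eta$ and $k$.

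An orbit $X_k^\circ$ of period two, with gradients $G_k^\circ=\nabla\Phi(X_k^\circ)$ and second moments $V_k^\circ$ as in (5), is a solution of

$$(1+\beta)(X_k^\circ-X_{k+1}^\circ)=(1-\beta)\big(\alpha G_k^\circ+\eta R(\eta,X_k^\circ,V_k^\circ)\big),\qquad k=0,1 .$$

At $\eta=0$, a solution is $(a,-a)$. Adding and subtracting the linearized equations shows that the Jacobian is non-singular, since $M$ and $\lambda I-M$ are invertible. The implicit function theorem gives a solution $X_k^\circ=(-1)^ka+O(\eta)$ that is analytic in $\eta$.

For small $\eta>0$, the two loss values on this orbit differ, and $G_0^\circ$ is close to $\lambda a$. By Lemma C.1, $G_0^\circ$ and $G_1^\circ$ are linearly independent. Let $n=b+O(\eta)$ be the unit normal to $G_0^\circ-G_1^\circ$. Then

$$m(\eta)=\langle n,G_0^\circ\rangle=\langle n,G_1^\circ\rangle$$

is analytic at $0$ and non-zero for small $\eta>0$. Neither $\Phi$ nor the orbit depends on the sign of $b$. We can therefore choose this sign so that $m(\eta)\ge\eta^q$ for some integer $q$ and all small $\eta>0$.

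**Step 3: attraction.** Start the method from any $X^{-1}=X^0$ within distance $\eta$ of $a+b$. Put $E_k=X^k-X_k^\circ$ and $\bar E_k=\bar X^k-(-1)^ka$. As long as $X^i\in(-1)^iB$ for $0\le i\le k$, we have

$$E_{k+1}=E_k-(1-\beta)\alpha ME_k+\beta(E_k-E_{k-1})+\xi_k,\qquad \|\xi_k\|\le C\eta\Big(\beta_2^k+\sum_{i=0}^k\beta_2^{k-i}\|E_i\|\Big).$$

The term $\beta_2^k$ accounts for the initialization and bias correction of the second moments.

The sequence $\bar E_k$ solves the same recursion without $\xi_k$, and its initial data differ from those of $E_k$ by $O(\eta)$. The characteristic roots are $\rho,\rho'$ along $b$ and $-\rho,-\rho'$ along $a$. Let $w_k=1+\max_{0\le i\le k}\rho^{-i}\|E_i\|$. Since $\beta_2<\rho$, we have $\|\xi_k\|\le C\eta\rho^kw_k$. Variation of constants gives

$$\|E_k-\bar E_k\|\le C\eta\rho^k\Big(1+\sum_{i<k}w_i\Big).$$

Hence $w_k\le C+C\eta\sum_{i<k}w_i$, so $w_k\le C(1+C\eta)^k$ and

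$$\|E_k-\bar E_k\|\le C\eta(k+1)(1+C\eta)^k\rho^k . \tag{6}$$

For small $\eta$, the right-hand side is $O(\eta)$ uniformly in $k$. Thus $\|X^k-\bar X^k\|\le1/4$, and by induction (6) holds for all $k$. In particular, $E_k\to0$.

**Step 4: moving the minimum.** From (6), $n=b+O(\eta)$ and $s_k\ge\rho^k$, we obtain

$$\langle n,\nabla\Phi(X^k)\rangle=m(\eta)+\langle n,ME_k\rangle\ge\eta^q+\rho^k\big[\kappa-C\eta(k+1)(1+C\eta)^k\big].$$

Fix a sufficiently small $\eta$. For $k\le\eta^{-1/2}$, the bracket is positive. For larger $k$, the negative contribution is at most $C\big(\frac{1+\rho}2\big)^k\le\eta^q/2$.

All these trajectories therefore lie in the compact set

$$K=\{\eta X:\ X\in B\cup(-B),\ \langle n,\nabla\Phi(X)\rangle\ge\eta^q/2\}.$$

Lemma A.3 gives $f\in\mathcal F_L$ with the values and gradients of $F$ on $K$. The method produces the same iterates on $f$, and $f(x^k)=F(x^k)\ge1$. ∎

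### C.4 Geometric Divergence of NGN-D

We prove Theorem 4(c). Let $P$ be the NGN-D rule, which satisfies $P(s^2t,sg)=sP(t,g)$ for $s>0$. Fix $L'\in(2/c,L)$. Let $t_0=1$, $g_0=\eta\,(3/5,4/5)$ and $p=P(1,g_0)$. For small $\eta>0$, the matrix $\partial_gP(1,-g_0)$ is invertible, and

$$\|g_0\|^2<2L',\qquad\langle g_0,p\rangle>2\|g_0\|^2/L'. \tag{7}$$

For $(t,p')$ near $(1,-p)$, let $\Gamma(t,p')$ be the solution $g$ of $P(t,g)=p'$ near $-g_0$. Take $t_1\ne1$ close to $1$. By Lemma C.1, $g_0$ and $\Gamma(t_1,-p)$ are linearly independent.

For $\rho$ close to $1$, consider the following two equations in the unknown $x_0\in\mathbb R^2$:

$$\langle g_i,x_i\rangle=2t_i\quad(i=0,1),\qquad\text{where } x_1=x_0-p,\quad g_1=\Gamma\big(t_1,(1-\rho)x_0-p\big). \tag{8}$$

At $\rho=1$, this is a non-singular linear system. By the implicit function theorem, its solution continues to nearby $\rho$. By construction, $x_0\ne0$ and $x_1-P(t_1,g_1)=\rho x_0$.

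We now interpolate the triples $(sx_i,s^2t_i,sg_i)$ for all $s\ge0$ and $i=0,1$. Put $\tau_i=t_i-\|g_i\|^2/(2L')$. By (8), the condition of Lemma A.1 reads

$$s^2\tau_i+r^2\tau_j\ge rs\big(\langle g_i,x_j\rangle-\langle g_i,g_j\rangle/L'\big)\qquad\text{for all } r,s\ge0 .$$

For $i=j$, this is $(r-s)^2\tau_i\ge0$. It therefore suffices that

$$\tau_0,\tau_1>0,\qquad 2t_i+\langle g_i,x_j-x_i\rangle-\langle g_0,g_1\rangle/L'<2\sqrt{\tau_0\tau_1}\quad(i\ne j). \tag{9}$$

For $\rho=1$ and $t_1\to1$, we have $g_1\to-g_0$ while $x_0-x_1=p$, so (9) reduces to (7). Hence (9) holds if we first fix $t_1\neq1$ close to $1$ and then fix $\rho>1$ close to $1$.

For small $\mu\in(0,L-L')$, replacing $(t_i,g_i)$ by $(t_i-\frac\mu2\|x_i\|^2,\ g_i-\mu x_i)$ preserves both (9) and the identities $\langle g_i,x_i\rangle=2t_i$. Apply Lemma A.1 to the modified triples and add $\frac\mu2\|x\|^2$. The resulting function belongs to $\mathcal F_L$ and interpolates the original triples. On it, NGN-D gives $x^{2k}=\rho^kx_0$ and $x^{2k+1}=\rho^kx_1$. ∎
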